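# A Kraft Inequality and Proper Likelihoods for Non-Invertible Flows and Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct likelihood-based losses for generative surrogates whose encoder and decoder need not be inverse to each other. Without invertibility the change of variables formula is not normalized, and a wrong model can score better than the truth. We show that no finite pointwise penalty restores the normalization, and that a denoising error computed from the two networks does. The resulting loss equals the negative log-likelihood on invertible pairs. For every density, every dimension, every positive reconstruction weight and all continuously differentiable pairs, the squared total variation error of the generator is at most eight times the excess of the loss over the entropy. The proof uses a Kraft inequality on the fibers of the encoder, for which we determine the admissible weights exactly. We also give a proper likelihood for autoencoders with a bottleneck and data on an unknown manifold of positive reach. Finite-sample bounds follow for both losses.

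## 1. Introduction

A generative surrogate replaces an expensive simulator by a network that samples the output given the input, or the input given the output. Normalizing flows suit this task because they sample in one pass and are trained by maximum likelihood. The likelihood can be trusted because it integrates to one: no model scores better than the truth, and a model that scores nearly as well is close to the truth. This property rests on the invertibility of the network.

Several methods give up invertibility in order to use ordinary networks. Self-normalizing flows [10], pseudo-reversible flows [22] and free-form flows [6] train a separate decoder with a reconstruction penalty. Yang et al. [23] develop a conditional pseudo-reversible flow for forward and inverse uncertainty propagation. The error bounds in [6, 22, 23] presuppose a bijective encoder, although even an encoder with positive Jacobian determinant can wrap around itself [1]. The likelihood gained in this way is Ruelle's folding entropy [19]. Surjective flows [17] account for it in layers whose branches are known. Variational bounds [12] hold for arbitrary networks, but they score a decoder with added noise, and in general they recover the flow likelihood only as the reconstruction weight tends to infinity. The energy score [20] is proper for arbitrary generators but does not control total variation.

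The difficulty is greater when the latent dimension is smaller than the data dimension, as in the carbon storage application of [23]. Brehmer and Cranmer [4] observed that the likelihood of the projected data rewards wrong manifolds. Later methods combine it with a squared reconstruction error, modify its gradient, or train in two stages [5, 15, 18, 21]. We know of no earlier proper joint loss that reduces to the manifold log-likelihood and is finite near the model manifold.

In this work we give proper likelihoods for both settings. With equal dimensions, the loss satisfies
$$\mathrm{TV}(\text{target},\text{generator})^2\le 8\,(\text{loss}-\text{entropy}).$$
No invertibility, derivative bound or regularity of the target is assumed, and the reconstruction weight need not be large. With a bottleneck, a similar bound holds for arbitrary encoders and arbitrary densities on a manifold of positive reach, independently of the ambient dimension.

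The first result uses the relation between entropy and denoising error due to Guo, Shamai and Verdú [8], which also underlies the likelihood bounds of diffusion models [11, 13]. The new step is to apply it on the unknown fibers of the encoder, with a denoiser that is built from the pair itself and makes no error when the pair is invertible.

Section 2 states the problem and Section 3 defines the losses. Section 4 contains the analysis, with the main results in Theorems 4.3 and 4.5. Section 5 gives examples and counterexamples, and Section 6 concludes.

## 2. Problem setting

We observe independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R^s$ and wish to sample the law $\mu$ of $Y$ given $X=x$. Exchanging $X$ and $Y$ gives the inverse problem. All maps may depend on $x$, which we suppress until Section 4.4.

The model consists of an encoder $h:\mathbb R^s\to\mathbb R^m$ and a decoder $g:\mathbb R^m\to\mathbb R^s$. Let $\gamma$ be the standard normal law on $\mathbb R^m$, with density $\varphi$, and put
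$$\nu=g_\#\gamma,\qquad T=g\circ h,\qquad u(y)=T(y)-y .$$
Jacobian matrices are written $J_h,J_g,J_T$. The target $\mu$ has a density $p$ with respect to $m$-dimensional volume on a manifold $M$. In the *square* case, $m=s$ and $M=\mathbb R^s$. In the *bottleneck* case, $m<s$ and $M$ is unknown.

A loss assigns to each pair $(h,g)$ a function $\ell:\mathbb R^s\to(-\infty,\infty]$. Its *excess* is
$$\Delta=\mathbb E\,[\ell(Y)+\log p(Y)],$$
which is the expected loss minus the entropy when the entropy is finite. The loss is *proper* if $\Delta\ge0$ for all pairs and all targets. By Jensen's inequality, and by taking $p$ proportional to a truncation of $e^{-\ell}$, this is equivalent to
$$\int_M e^{-\ell}\le1. \tag{2.1}$$

For measures of mass at most one, let $\mathsf H^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$. On probability measures $\mathsf H$ is the Hellinger metric, and $\mathrm{TV}^2\le2\mathsf H^2$. It therefore controls every bounded quantity of interest. The divergence $D_{\rm KL}(\mu\|\nu)$ is unsuitable here, since it is infinite for a tanh decoder and a target of unbounded support.

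### 2.1. Challenges of using the likelihood without invertibility

In the square case put $q_h=\varphi(h)\,|\det J_h|$. The loss of [22, 23] is
$$-\log q_h+\lambda\big(|u|^2+|\det J_T-1|\big). \tag{2.2}$$
There are two obstacles to (2.1), both made precise in Section 5.

- The integral of $q_h$ is the mean number of preimages of a latent point, which can be arbitrarily large. Derivatives of the networks at one sample do not reveal this number.
- With a bottleneck, the model can raise its likelihood by shrinking or tilting its manifold. One sample does not reveal the tangent space of $M$.

## 3. Proper losses for encoder–decoder flows

### 3.1. The loss function in the square case

Let $h$ and $g$ be $C^1$. Fix any $\lambda>0$ and put $\sigma=(2\lambda)^{-1/2}$. We try to recover $y$ from its reconstruction $\hat y=T(y)$ and a noisy copy $\tilde y=y+t\xi$, where $\xi\sim\mathcal N(0,I_s)$.

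For $t>\sigma$ we use the guess $D_{\hat y}(\tilde y,t)=\hat y$. For $t\le\sigma$ we take one damped Newton step for the equation $T(\cdot)=\hat y$:
$$D_{\hat y}(\tilde y,t)=\tilde y+(J^{\top}J+\kappa I)^{-1}(J^{\top}+\kappa I)\big(\hat y-T(\tilde y)\big),\qquad J=J_T(\tilde y),\quad\kappa=t/\sigma. \tag{3.1}$$
The penalty is the error of these guesses, integrated over all scales:
$$\begin{aligned}\rho(y)&=\int_0^\infty\mathbb E\big|y-D_{T(y)}(y+t\xi,t)\big|^2\frac{dt}{t^3}\\ &=\lambda|u(y)|^2+\int_0^\sigma\mathbb E\big|y-D_{T(y)}(y+t\xi,t)\big|^2\frac{dt}{t^3}.\end{aligned} \tag{3.2}$$
The usual reconstruction penalty is thus the contribution of the scales above $\sigma$. The loss scores both the sample and its reconstruction:
$$\ell(y)=-\tfrac12\log q_h(y)-\tfrac12\log q_{h\circ T}(y)+\rho(y)+\tfrac12\rho(T(y)). \tag{3.3}$$
If $g\circ h=\mathrm{id}$, then $D_{\hat y}\equiv\hat y$, so $\rho=0$ and $\ell=-\log q_h$.

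### 3.2. The loss function in the bottleneck case

Let $h$ be any Borel map and let $J_g$ be $K$-Lipschitz, with $K>0$. For $g(z)=\sum_jc_j\tanh(a_j\cdot z+b_j)$ one may take $K=\sum_j|c_j||a_j|^2$, so this places no constraint on the weights. Let $\varsigma(z)$ be the smallest singular value of $J_g(z)$, and let $\tau$ be a lower bound for the reach of $M$. Define
$$a(z)=\frac{\varphi(z)}{\det(J_g^{\top}J_g)^{1/2}},\qquad R(z)=\min\Big\{\tau,\frac{\varsigma(z)^2}{K},\frac{\varsigma(z)}{1+|z|}\Big\},\qquad\delta(z)=\frac{c^2R(z)}{m^2},$$
where $c>0$ is a small universal constant. The loss is
$$\ell(y)=-\log a(h(y))-\log\Big(1-\frac{|u(y)|}{\delta(h(y))}\Big), \tag{3.4}$$
with $\ell(y)=\infty$ when $|u(y)|\ge\delta(h(y))$. The first term is the usual manifold likelihood [4, 5]. The second is a barrier that is linear in small reconstruction errors.

### 3.3. The computational cost

An unbiased estimate of the last integral in (3.2) needs one draw of $(t,\xi)$, one Jacobian and one linear solve. Hence (3.3) costs a fixed number of Jacobian evaluations and $O(s^3)$ further operations per sample, the same order as (2.2). The loss (3.4) needs one singular value decomposition, at cost $O(sm^2)$. In both cases a sample is generated by one evaluation of $g$.

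## 4. Convergence analysis

We first prove the Kraft inequality. We then bound the generator error in each case through the affinity
$$\beta=\int_M\sqrt{p\,e^{-\ell}}=\mathbb E\,e^{-(\ell(Y)+\log p(Y))/2}.$$
When $\beta$ is finite, $\Delta$ is well defined in $(-\infty,\infty]$, and Jensen's inequality gives
$$1-\beta^2\le1-e^{-\Delta}\le\Delta. \tag{4.1}$$
The last subsection passes to finite training sets.

### 4.1. A Kraft inequality for denoising errors

Let $U$ have a finitely supported law $\pi$ on $\mathbb R^s$, and let $\mathrm{mmse}(t)=\mathbb E|U-\mathbb E[U\mid U+t\xi]|^2$. Integrating the I-MMSE relation of [8] gives
$$-\sum_y\pi(y)\log\pi(y)=\int_0^\infty\mathrm{mmse}(t)\,\frac{dt}{t^3}. \tag{4.2}$$

A *denoiser* is a Borel map $D:\mathbb R^s\times(0,\infty]\to\mathbb R^s$ that is constant at $t=\infty$. Given a Borel measure $\Lambda$ on $(0,\infty]$, put
$$\rho_D(y)=\int\mathbb E|y-D(y+t\xi,t)|^2\,\Lambda(dt).$$

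**Theorem 4.1.**

(a) *If*
$$\Lambda((t,\infty])\ge\frac1{2t^2}\quad\text{for all }t>0, \tag{4.3}$$
*then $\sum_{y\in\mathbb R^s}e^{-\rho_D(y)}\le1$ for every $s$ and every denoiser $D$.*

(b) *Suppose $\Lambda((t,\infty])$ is finite and grows at most polynomially as $t\to0$. Then the conclusion of (a) implies (4.3).*

(c) *Let $\Lambda=dt/t^3$. If $\sum_{y\in F}e^{-r(y)}\le1$ for a real function $r$ on a finite set $F$, then $r\ge\rho_D$ on $F$ for some denoiser $D$.*

For $\Lambda=dt/t^3$, parts (a) and (c) restate the diffusion likelihood bound for discrete data and its equality case [11, 13].

*Proof.* (a) Let $F$ be a finite set on which $\rho_D$ is finite. Put $S=\sum_Fe^{-\rho_D}$ and $\pi=e^{-\rho_D}/S$ on $F$. Set $\mathrm{mmse}(\infty)=\mathbb E|U-\mathbb EU|^2$. The function $\mathrm{mmse}$ is nondecreasing, so its superlevel sets are intervals ending at $\infty$. By (4.3), each has at least as much mass under $\Lambda$ as under $dt/t^3$. Thus (4.2) gives
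$$\log S+\sum_F\pi\rho_D=-\sum_F\pi\log\pi\le\int\mathrm{mmse}\,d\Lambda\le\sum_F\pi\rho_D ,$$
where the last step is the optimality of the conditional mean. Hence $S\le1$.

(b) Fix $t_0,\eta>0$ and put $b=(1+2\eta)t_0\sqrt{2\log s}$. For $t>t_0$ let $D=0$. For $t\le t_0$ let $D(\tilde y,t)=be_j$, where $\tilde y_j$ is the largest coordinate of $\tilde y$.

Let $y=be_i$, $t\le t_0$ and $L=(t_0/t)\sqrt{2\log s}$. An error requires $\xi_i\le-\eta L$ or $\max_{j\ne i}\xi_j\ge(1+\eta)L$. This has probability at most $2s^{-\eta^2t_0^2/t^2}$. By dominated convergence,
$$\rho_D(be_i)=b^2\big(\Lambda((t_0,\infty])+o(1)\big)\qquad(s\to\infty).$$
These $s$ values are equal, so the conclusion of (a) forces each to be at least $\log s$. Let $s\to\infty$ and then $\eta\to0$.

(c) Let $\pi$ be proportional to $e^{-r}$ on $F$, and let $D$ be its conditional mean. By (4.2), $\sum_F\pi\log(\pi/e^{-\rho_D})=0$. By (a) and the equality case of Gibbs' inequality, $\rho_D=-\log\pi\le r$ on $F$. ∎

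A reconstruction penalty of weight $\lambda$ corresponds to an atom of mass $\lambda$ at $t=\infty$. It meets (4.3) exactly for $t\ge\sigma$. The integral in (3.2) supplies the missing weight, with equality at every smaller scale.

### 4.2. The error of the generator in the square case

The next lemma is a change of variables inequality that needs no injectivity.

**Lemma 4.2.** *Let $F=h$ or $F=T$, and let $\rho$ be given by (3.2). For every Borel function $f\ge0$,*
$$\int f(F(y))\,|\det J_F(y)|\,e^{-\rho(y)}\,dy\le\int f .$$

*Proof.* By the area formula, the left side equals $\int f(w)\sum_{y\in F^{-1}(w)}e^{-\rho(y)}\,dw$. On a fiber of $F$ the map $T$ takes a single value $\hat y$. On that fiber, $\rho$ is therefore the error $\rho_D$ of the single denoiser $D=D_{\hat y}$, with $\Lambda=dt/t^3$. Theorem 4.1(a) bounds the sum by one. ∎

**Theorem 4.3.** *Let $s\ge1$ and $\lambda>0$. Let $p$ be any density on $\mathbb R^s$, and let $h,g:\mathbb R^s\to\mathbb R^s$ be any $C^1$ maps. The loss (3.3) satisfies*
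$$\mathsf H^2(\mu,\nu)\le4(1-\beta^2)\le4\Delta,\qquad\mathrm{TV}(\mu,\nu)^2\le8\Delta,\qquad D_{\rm KL}(h_\#\mu\,\|\,\gamma)\le2\Delta .$$
*Moreover, $\Delta=0$ whenever $h$ is a diffeomorphism with inverse $g$ and $\nu=\mu$.*

*Proof.* Define
$$Q_1=q_he^{-\rho},\qquad Q_2=(Q_1\circ T)\,|\det J_T|\,e^{-\rho}.$$
Lemma 4.2, first for $h$ and then for $T$, gives $\int Q_2\le\int Q_1\le1$. Since $q_{h\circ T}=(q_h\circ T)|\det J_T|$, we have $e^{-\ell}=\sqrt{Q_1Q_2}$. By the Cauchy–Schwarz inequality,
$$\beta^2=\Big(\int(pQ_1)^{1/4}(pQ_2)^{1/4}\Big)^2\le\int\sqrt{pQ_1}\int\sqrt{pQ_2}\le\int\sqrt{pQ_1}. \tag{4.4}$$

Next we compare $Q_1$ with the generator. Put
$$\hat p(w)=\sum_{z:\;g(z)=w,\;\det J_g(z)\ne0}\frac{\varphi(z)}{|\det J_g(z)|}.$$
The area formula gives $\hat p\,dw\le\nu$. If $\det J_T(y)\ne0$, the term $z=h(y)$ shows that $q_h(y)\le\hat p(T(y))\,|\det J_T(y)|$. If $\det J_T(y)=0$, then $Q_2(y)=0$. In both cases
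$$e^{-\ell}\le\big(\sqrt{\hat pQ_1}\circ T\big)\,|\det J_T|\,e^{-\rho}.$$
The Cauchy–Schwarz inequality and Lemma 4.2 now give
$$\beta^2\le\int e^{-\ell}\le\int\sqrt{\hat pQ_1}. \tag{4.5}$$

Complete $Q_1$ and $\hat p$ to probability measures by placing their missing masses at two distinct new points. This changes none of the pairwise values of $\mathsf H$. By (4.4), (4.5) and the triangle inequality,
$$\mathsf H(\mu,\nu)\le\mathsf H(p,\hat p)\le\mathsf H(p,Q_1)+\mathsf H(Q_1,\hat p)\le2\sqrt{1-\beta^2}.$$
With (4.1), this proves the first two bounds.

Lemma 4.2 also gives $h_\#(Q_1\,dy)\le\gamma$. By data processing,
$$D_{\rm KL}(h_\#\mu\|\gamma)\le\mathbb E\log\frac p{Q_1}\le\mathbb E\log\frac p{Q_1}+\mathbb E\log\frac p{Q_2}=2\Delta .$$
Finally, an inverse pair with $\nu=\mu$ has $\ell=-\log q_h=-\log p$ almost everywhere. ∎

### 4.3. The error of the generator in the bottleneck case

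**Assumption 4.4.** *$M$ is a closed subset of $\mathbb R^s$ and an $m$-dimensional $C^2$ submanifold without boundary. Its reach is at least $\tau$, meaning that every $w$ with $\operatorname{dist}(w,M)<\tau$ has a unique nearest point $P(w)$ on $M$.*

The density $p$ is arbitrary and may vanish on part of $M$. Let $\Pi_y$ be the orthogonal projection onto the tangent space at $y\in M$. We use two standard consequences of the assumption [3, 7, 14].

- **(F1)** $P(y+n)=y$ when $\Pi_yn=0$ and $|n|<\tau$. The map $P$ is $C^1$, and $J_P(w)=B\,\Pi_{P(w)}$ with $\|B\|\le(1-\operatorname{dist}(w,M)/\tau)^{-1}$.
- **(F2)** For $y,y'\in M$, we have $|(I-\Pi_y)(y'-y)|\le|y'-y|^2/(2\tau)$ and $\|\Pi_y-\Pi_{y'}\|\le|y-y'|/\tau$.

The laws $\mu$ and $\nu$ are usually mutually singular. We therefore project generated samples onto $M$ and discount them by the distance moved:
$$d_M(z)=\operatorname{dist}(g(z),M),\qquad\nu_M=(P\circ g)_\#\big((1-d_M/\tau)_+\,\gamma\big).$$

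**Theorem 4.5.** *There is a universal $c>0$ such that, under Assumption 4.4, the loss (3.4) satisfies*
$$\mathsf H^2(\mu,\nu_M)\le4(1-\beta^2)\le4\Delta,\qquad\int\min\{1,d_M/\tau\}\,d\gamma\le8\Delta$$
*for every density $p$ on $M$ and every pair as in Section 3.2. In particular, $\Delta=0$ implies $\nu=\mu$. Conversely, $\Delta=0$ if $g$ is an immersion, $h\circ g=\mathrm{id}$ and $\nu=\mu$.*

*Proof.* We charge the mass of $A=e^{-\ell}$ on $M$ to latent mass. Where the two manifolds are roughly parallel, we use the projection $P$. Where they cross steeply, only a thin strip of $M$ has finite loss, and the projection leaves enough mass unused to pay for it. Below, $C$ denotes universal constants independent of $c$, and $c$ is taken sufficiently small.

*Step 1: local estimates.* Let $V(z)$ be the range of $J_g(z)$ and $\Pi^z$ the projection onto it. Fix $z_0$ with $R_0=R(z_0)>0$. For $v\in V(z_0)$ with $|v|\le R_0/2$, define $z_v$ by $J_g(z_0)(z_v-z_0)=v$. Then
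$$|z_v-z_0|\le|v|/\varsigma(z_0),\qquad\|J_g(z_v)-J_g(z_0)\|\le\varsigma(z_0)\,|v|/R_0 .$$
Taylor expansion at $z_0$ and at $z_v$ gives
$$|g(z_v)-g(z_0)-v|\le\frac{|v|^2}{2R_0},\qquad\operatorname{dist}\big(g(z_0)-g(z_v),V(z_v)\big)\le\frac{|v|^2}{2R_0}. \tag{4.6}$$
Each singular value of $J_g$ changes by a factor between $1-|v|/R_0$ and $1+|v|/R_0$. Also $|z_v-z_0|(1+|z_0|)\le|v|/R_0$. Hence
$$\Big|\log\frac{\varphi(z_v)}{\varphi(z_0)}\Big|+\Big|\log\frac{R(z_v)}{R_0}\Big|+\frac1m\Big|\log\frac{a(z_v)}{a(z_0)}\Big|+\|\Pi^{z_v}-\Pi^{z_0}\|\le\frac{C|v|}{R_0}. \tag{4.7}$$

Split $\{y\in M:A(y)>0\}$ into the set $M_1$ where $\|\Pi_y-\Pi^{h(y)}\|\le1/2$ and the remainder $M_2$. Put $I_j=\int_{M_j}A$. Where $\varsigma(z)>0$ and $d_M(z)<\tau$, let $\theta(z)=\|\Pi_{P(g(z))}-\Pi^z\|$. This is the sine of the largest principal angle between the two tangent spaces. Let $Z$ be the set of such $z$ with $\theta(z)\ge2/5$.

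*Step 2: the parallel part.* Let $y\in M_1$, $z_0=h(y)$ and $u=u(y)$, so that $|u|<c^2R_0/m^2$. The restriction $L$ of $\Pi_y$ to $V(z_0)$ maps onto the tangent space, and $\|L^{-1}\|\le2$. By Step 1, the map
$$v\mapsto-L^{-1}\Pi_y\big(u+g(z_v)-g(z_0)-v\big)$$
sends the ball $|v|\le4|u|$ into itself, with Lipschitz constant at most $8|u|/R_0<1$. Its fixed point defines a Borel map $\zeta(y)=z_v$ with
$$\Pi_y\big(g(\zeta(y))-y\big)=0,\qquad|g(\zeta(y))-y|\le6|u| .$$
By (F1), $P(g(\zeta(y)))=y$. Thus $P\circ g$ maps $\zeta(M_1)$ bijectively onto $M_1$.

Let $\mathcal J(z)$ be the $m$-dimensional Jacobian of $P\circ g$. By (F1),
$$\mathcal J\le(1-d_M/\tau)^{-m}\sqrt{1-\theta^2}\;\varphi/a .$$
We also have $A(y)\le a(z_0)e^{-|u|/\delta(z_0)}$. At $z=\zeta(y)$, (4.7) and $d_M(z)\le6|u|$ therefore give
$$A(y)\mathcal J(z)\le\varphi(z)\sqrt{1-\theta(z)^2}\,\Big(1-\frac{d_M(z)}\tau\Big)\exp\Big(\frac{Cm|u|}{R_0}-\frac{m^2|u|}{c^2R_0}\Big).$$
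The exponential is at most one. Since $\sqrt{1-\theta^2}<0.92$ on $Z$, the area formula yields
$$A\mathbf 1_{M_1}\,d\mathrm{vol}\le\nu_M,\qquad I_1\le1-0.08\,\gamma(Z). \tag{4.8}$$

*Step 3: the steep part.* Put $r(z)=cR(z)/m$, so that $\delta=cr/m$. For $y\in M_2$ and $z_0=h(y)$, consider the ellipsoid $E_y=\{z_v:|v|\le r(z_0)\}$. If $z\in E_y$ and $r=r(z)$, then (4.6) and (4.7) give
$$|y-g(z)|\le(1+1/m)r,\qquad\operatorname{dist}\big(y-g(z),V(z)\big)\le2cr/m. \tag{4.9}$$
In particular $|y-P(g(z))|\le4r$. By (F2) and (4.7), $\theta(z)\ge1/2-Cc$. Hence $E_y\subset Z$.

Let $\omega_m$ be the volume of the unit ball in $\mathbb R^m$. The volume of $E_y$ is $\omega_mr(z_0)^ma(z_0)/\varphi(z_0)$. By (4.7), $\varphi/r^m$ varies on $E_y$ by a factor at most $e^{Cc}\le2$. Thus
$$A(y)\le a(z_0)\le2\int_{E_y}\frac{\varphi(z)}{\omega_mr(z)^m}\,dz .$$
Writing $M_z=\{y\in M_2:z\in E_y\}$ and exchanging the integrals, we obtain
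$$I_2\le2\int_Z\frac{\mathrm{vol}(M_z)}{\omega_mr(z)^m}\,d\gamma(z). \tag{4.10}$$

Fix $z\in Z$, and put $r=r(z)$, $y_1=P(g(z))$ and $\Pi=\Pi_{y_1}$. For $y,y'\in M_z$, (F2) gives $|(I-\Pi)(y'-y)|\le(8c/m)|y'-y|$. So the map
$$y\mapsto w=\Pi(y-y_1)=\Pi(y-g(z))$$
is injective on $M_z$, and $\mathrm{vol}(M_z)$ is at most $(1-8c/m)^{-m}\le2$ times the volume of its image.

By (4.9), the image lies in a ball of radius $(1+1/m)r$. Since $\theta(z)\ge2/5$, there is a unit vector $n\perp V(z)$ with $|\Pi n|\ge2/5$. By (4.9) and (F2),
$$\big|n\cdot w+n\cdot(y_1-g(z))\big|\le|n\cdot(y-g(z))|+|(I-\Pi)(y-y_1)|\le10cr/m .$$
The image therefore also lies in a slab of width $50cr/m$. Using $\omega_{m-1}\le m\omega_m/2$, we get
$$\mathrm{vol}(M_z)\le2\cdot\frac{50cr}m\,\omega_{m-1}\big((1+1/m)r\big)^{m-1}\le Cc\,\omega_mr^m .$$
For small $c$, (4.10) gives $I_2\le0.04\,\gamma(Z)$. With (4.8), this proves $I_1+2I_2\le1$.

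*Step 4: conclusion.* Put $\eta=1-\beta^2$. Since $\beta^2\le I_1+I_2\le1-I_2$, we have $0\le I_2\le\eta$. Also $\int_M(\sqrt p-\sqrt A)^2\le2-2\beta\le2\eta$, so $\mu(M_2)^{1/2}\le(1+\sqrt2)\sqrt\eta$. By (4.8),
$$\mathsf H^2(\mu,\nu_M)\le1-\int_{M_1}\sqrt{pA}\le1-\beta+\sqrt{\mu(M_2)I_2}\le4\eta .$$
The second bound follows from
$$\int\min\{1,d_M/\tau\}\,d\gamma=1-\nu_M(M)\le2\mathsf H^2(\mu,\nu_M).$$
If $\Delta=0$, then $d_M=0$ almost surely and $\nu=\nu_M=\mu$. Under the hypotheses of the converse, $u=0$ and $a\circ h=p$ hold $\mu$-almost surely, so $\Delta=0$. ∎

If $M$ has finite volume, the loss can be made finite everywhere. Replacing $e^{-\ell}$ by $e^{-\ell}+\varepsilon$ raises $\beta$ by at most $\sqrt{\varepsilon\,\mathrm{vol}(M)}$. The excess $\Delta'$ of the modified loss then satisfies $\mathsf H^2(\mu,\nu_M)\le4\Delta'+8\sqrt{\varepsilon\,\mathrm{vol}(M)}$.

### 4.4. Sampling error and convergence of trained networks

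We restore the dependence on $x$. Consider a countable family of pairs, indexed by $j$, with positive weights $\pi_j$ of sum at most one. For networks stored in $B$ bits one may take $\pi_j=2^{-B}$. Let $\mathcal E_j$ be the squared Hellinger error in Theorem 4.3 or 4.5, averaged over $X$.

**Theorem 4.6.** *For either loss, with probability at least $1-\alpha$ over $N$ training samples, all $j$ satisfy*
$$\mathcal E_j\le\frac4N\sum_{i=1}^N\big[\ell_j(X_i,Y_i)+\log p(Y_i|X_i)\big]+\frac8N\log\frac1{\alpha\pi_j}.$$

*Proof.* We follow Barron and Cover [2]. Since $4(1-\beta^2)\le8(1-\beta)$, the two theorems give $\mathbb E\beta_j(X)\le e^{-\mathcal E_j/8}$. If $S_j$ is the sum in the statement, then $\mathbb E\exp(N\mathcal E_j/8-S_j/2)\le1$. Apply Markov's inequality at level $1/(\alpha\pi_j)$ and sum over $j$. ∎

This bound holds for whichever pair an optimizer returns. It remains to show that the networks of [23] can make the excess of (3.3) small.

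**Lemma 4.7.** *Suppose $u$ is $C^2$ and its derivatives of orders $0$, $1$ and $2$ are bounded by $\varepsilon(1+|y|)^k$. Then $\rho(y)<\infty$ wherever $J_T(y)$ is invertible. For fixed $k,s,\sigma$, we have $\rho=O(\varepsilon^2)$ uniformly on bounded sets as $\varepsilon\to0$.*

*Proof.* In the notation of (3.1), let $W=(J^\top J+\kappa I)^{-1}(J^\top+\kappa I)$. Then $\|W\|\le2\kappa^{-1/2}$, and
$$y-D_{T(y)}(\tilde y,t)=\kappa(J^\top J+\kappa I)^{-1}(I-J)(y-\tilde y)-W\big[T(y)-T(\tilde y)-J(y-\tilde y)\big].$$
The bracket has mean square $O(\varepsilon^2t^4)$, so the second term has mean square $O(\varepsilon^2t^3)$.

Suppose the singular values of $J_T$ are at least $\varsigma_0$ within distance $r_0$ of $y$. Then
$$\|\kappa(J^\top J+\kappa I)^{-1}\|\le\kappa/\varsigma_0^2+t|\xi|/r_0,$$
and the first term has mean square $O(\varepsilon^2t^4)$. Both bounds are integrable against $dt/t^3$ on $(0,\sigma]$. For small $\varepsilon$ and bounded $y$, we may take $\varsigma_0=1/2$ and $r_0=1$. ∎

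**Theorem 4.8.** *Let $m=s$, let $(X,Y)$ be bounded, and suppose $\mathbb E|\log p(Y|X)|<\infty$. Let the family consist of all pairs of single-hidden-layer tanh networks with rational weights. Fix any $\lambda>0$ in (3.3), and let $j_N$ minimize*
$$\frac1N\sum_{i=1}^N\ell_j(X_i,Y_i)+\frac2N\log\frac1{\pi_j}$$
*to within $1/N$. Then $\mathcal E_{j_N}\to0$ almost surely.*

*Proof.* Apply Theorem 4.6 with $\alpha=N^{-2}$. By the Borel–Cantelli lemma and the law of large numbers, it suffices to find pairs whose loss is bounded on the support of the data and whose excess is arbitrarily small.

We first approximate $p$. Truncate $\log(p/\varphi)$ above and below. Approximate the result, boundedly and almost everywhere for $\mathrm{law}(X)\otimes\gamma$, by $b\in C_c^\infty(\mathbb R^{d+s})$. The conditional density $p_0\propto\varphi e^b$ then has $\mathbb E\log(p/p_0)$ as small as desired.

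Take smooth compactly supported cutoffs $0\le\psi(x),\chi(y)\le1$ that equal one on the data, and put
$$p_1=\varphi+\psi\chi\Big(\frac{\int\chi\varphi\,dy}{\int\chi p_0\,dy}\,p_0-\varphi\Big).$$
This is a smooth positive conditional density. On the data it is at least $p_0\int\chi\varphi$, and we may take $\int\chi\varphi$ close to one.

Since $p_1-\varphi$ has compact support and zero integral in $y$, it equals $\operatorname{div}_yF$ for some $F\in C_c^\infty$. As in Moser's argument [16], the time-one flow $k(x,\cdot)$ of $F/((1-t)p_1+t\varphi)$ satisfies $q_k=p_1$. Both $k$ and its inverse differ from the identity by functions in $C_c^\infty$.

Finally we approximate these two maps. By [9, Theorem 4], single-hidden-layer tanh networks approximate smooth functions in the Sobolev norm of any order and finite exponent, relative to any finite measure for which that norm is finite. Use order three, exponent $n=d+s+1$ and the measure $(1+|w|)^{-2n}dw$ on $\mathbb R^{d+s}$. A small perturbation makes the weights rational. Sobolev embedding on unit balls gives networks $h,g$ that approximate $k,k^{-1}$ and their first two derivatives to within $\varepsilon(1+|w|)^2$.

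By the chain rule, $u$ satisfies the hypothesis of Lemma 4.7 with constant $O(\varepsilon)$ and a fixed exponent, uniformly for bounded $x$. Hence $\ell\to-\log p_1$ uniformly on the support of the data as $\varepsilon\to0$. ∎

## 5. Analytical examples

### 5.1. Accuracy of the error bound

Let $\mu=\gamma$, $h=\mathrm{id}$ and $g=\mathrm{id}+b$ in any dimension. The Newton step is exact, so $\rho=\lambda|b|^2$ and
$$\Delta=\big(\tfrac14+\tfrac32\lambda\big)|b|^2,\qquad\mathsf H^2(\mu,\nu)=1-e^{-|b|^2/8}.$$
The linear dependence on $\Delta$ in Theorem 4.3 is therefore optimal, and the constant $4$ cannot be lowered below $1/2$.

### 5.2. Failure of pointwise penalties

Let $Y$ be uniform on $[0,1]$, with $h(y)=\sin(2\pi ny)$ and $g=0$. The expectation of (2.2) is $-\log n+O(1+\lambda)$, which is unbounded below for every $\lambda$. Adding further derivative terms cannot make such a loss proper.

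**Proposition 5.1.** *Let $m=s$. Suppose $\ell(y)$ depends only on $y$, the germ of $h$ at $y$ and the germ of $g$ at $h(y)$. Suppose also that $\ell=-\log q_h$ for mutually inverse diffeomorphisms, and that $\ell(y)<\infty$ whenever $J_T(y)$ is invertible. Then $\ell$ is not proper on smooth pairs.*

*Proof.* All maps below act on the first coordinate only. Let $k$ be an increasing diffeomorphism of $\mathbb R$ that is the identity on $(-\infty,1]$ and has $k(2)=n$. Put $g=k^{-1}$. Let $h$ be smooth, equal to $k$ on $(-\infty,2]$ and to $y_1-5$ on $[4,6]$.

On $\{y_1<2\}$ the germs are those of an inverse pair, so $e^{-\ell}$ has integral $\gamma\{z_1<n\}$ there. On $\{4<y_1<6\}$ the germs do not depend on $n$ and $J_T=I$, so this slab contributes a fixed positive amount. For large $n$ the total exceeds one, which contradicts (2.1). ∎

### 5.3. Necessity of the barrier for autoencoders

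Consider the bottleneck loss $-\log a(h(y))+\lambda|u(y)|^2$. Start from a pair that satisfies the converse in Theorem 4.5, with $\mathbb E|Y|^2<\infty$, and replace $g$ by $(1-\eta)g$. The excess becomes
$$m\log(1-\eta)+\lambda\eta^2\,\mathbb E|Y|^2,$$
which is negative for small $\eta>0$. The squared penalty is thus improper for every $\lambda$.

Infinite values cannot be avoided either. Let $g(z)=(z,0)$ with $h\circ g=\mathrm{id}$, and suppose a proper loss equals $-\log\varphi$ on this plane. The union of the plane with a translate at distance at least $2\tau$ satisfies Assumption 4.4. By (2.1), the loss must be infinite almost everywhere on the translate. Without a lower bound on the reach, the same holds for every other translate. Both the barrier and a geometric assumption are therefore needed.

## 6. Conclusion

Maximum likelihood training remains valid without an invertible architecture once the reconstruction penalty is completed by a denoising error at small scales. The resulting loss controls the one-pass generator with universal constants. It also yields consistent conditional surrogates for bounded data of finite entropy, with no smoothness assumption. For autoencoders, a barrier in the reconstruction error makes the manifold likelihood proper.

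These results concern the objectives. We have not shown that gradient descent reaches a small excess, and we report no numerical experiments. The bottleneck loss also needs the intrinsic dimension and a lower bound on the reach, and its width depends on the curvature of the decoder. Removing that last dependence, as (3.3) does in the square case, remains open.

## References

1. P. Assheton. Likelihood-free inference with nuisance parameters through normalizing flows. arXiv:2609.10534, 2026.
2. A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 37, 1991.
3. J.-D. Boissonnat, A. Lieutier, and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.*, 3, 2019.
4. J. Brehmer and K. Cranmer. Flows for simultaneous manifold learning and density estimation. *NeurIPS*, 2020.
5. A. L. Caterini, G. Loaiza-Ganem, G. Pleiss, and J. P. Cunningham. Rectangular flows for manifold learning. *NeurIPS*, 2021.
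6. F. Draxler, P. Sorrenson, L. Zimmermann, A. Rousselot, and U. Köthe. Free-form flows: Make any architecture a normalizing flow. *AISTATS*, 2024.
7. H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 93, 1959.
8. D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 51, 2005.
9. K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 4, 1991.
10. T. A. Keller, J. W. T. Peters, P. Jaini, E. Hoogeboom, P. Forré, and M. Welling. Self normalizing flows. *ICML*, 2021.
11. D. P. Kingma, T. Salimans, B. Poole, and J. Ho. Variational diffusion models. *NeurIPS*, 2021.
12. D. P. Kingma and M. Welling. Auto-encoding variational Bayes. *ICLR*, 2014.
13. X. Kong, R. Brekelmans, and G. Ver Steeg. Information-theoretic diffusion. *ICLR*, 2023.
14. G. Leobacher and A. Steinicke. Existence, uniqueness and regularity of the projection onto differentiable manifolds. *Ann. Global Anal. Geom.*, 60, 2021.
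15. G. Loaiza-Ganem, B. L. Ross, J. C. Cresswell, and A. L. Caterini. Diagnosing and fixing manifold overfitting in deep generative models. *TMLR*, 2022.
16. J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.*, 120, 1965.
17. D. Nielsen, P. Jaini, E. Hoogeboom, O. Winther, and M. Welling. SurVAE flows: Surjections to bridge the gap between VAEs and flows. *NeurIPS*, 2020.
18. M. A. Rafae and N. Landwehr. NAE: Normalizing AutoEncoder. arXiv:2608.12084, 2026.
19. D. Ruelle. Positivity of entropy production in nonequilibrium statistical mechanics. *J. Stat. Phys.*, 85, 1996.
20. X. Shen and N. Meinshausen. Engression: Extrapolation through the lens of distributional regression. *J. R. Stat. Soc. Ser. B*, 87, 2025.
21. P. Sorrenson, F. Draxler, A. Rousselot, S. Hummerich, L. Zimmermann, and U. Köthe. Lifting architectural constraints of injective flows. *ICLR*, 2024.
22. M. Yang, P. Wang, D. del-Castillo-Negrete, Y. Cao, and G. Zhang. A pseudo-reversible normalizing flow for stochastic dynamical systems with various initial distributions. arXiv:2306.05580, 2023.
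23. M. Yang, P. Wang, M. Fan, D. Lu, Y. Cao, and G. Zhang. Conditional pseudo-reversible normalizing flow for surrogate modeling in quantifying uncertainty propagation. arXiv:2404.00502, 2024.
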